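# Exact Blind Ranking by Eigenvector Centrality: Sharp Conditions on the Graph Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to rank the $n$ nodes of a hidden graph by eigenvector centrality from the outputs of an unknown graph filter driven by white noise. Existing guarantees require a sample size proportional to the inverse square of the difference between two centralities. This can be exponential in $n$, and it is infinite for ties. We determine when this dependence can be removed for unweighted graphs. For filters of order $T$ and degrees at most $\Delta$, a polynomial-time algorithm recovers the centrality vector *exactly* from $\Delta^{O(T^2)}\log n$ signals at fixed signal strength, and no method achieves an exponent of smaller order than $T^2$. For filters of unrestricted order whose coefficients lie under a given envelope, we prove a dichotomy. If the envelope defines an entire function, $O(\log n)$ signals give exact recovery on bounded-degree graphs. Otherwise, exponentially many can be necessary. The upper bounds need no eigengap and no separation between centralities.

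## I. Introduction

Eigenvector centrality is a standard measure of importance in a network, and computing it requires the edges. Often one can only observe a process on the nodes, such as the opinions held in a social network. Roddenberry and Segarra [1] modeled such observations as filtered white noise and ranked the nodes by the leading eigenvector of the sample covariance. Their main result [1, Theorem 2] states that nodes $i,j$ are ordered correctly with probability at least $1-\eta$ when the number of signals satisfies

$$
m>\log(1/\eta)\,\frac{C_*^2}{\delta^2}\max\left\{\frac{2}{(u_i-u_j)^2},\ \frac{n}{\langle u,\mathbf 1\rangle^2}\right\}. \tag{1}
$$

Here $u$ is the centrality vector, $\delta$ is the eigengap of the covariance, and $C_*$ is the constant in a spectral-norm bound on the covariance error.

Requirement (1) can be very demanding. On a clique with a pendant path, the last two nodes of the path have exponentially close centralities, so (1) is exponential in $n$. Ties are out of reach altogether: for nonsingular Gaussian signals, the entries of the sample eigenvector are almost surely distinct. We therefore ask: *for which filters can the complete ranking be recovered at a cost that does not depend on how close the centralities are?*

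The answer rests on the fact that the adjacency matrix in [1] has integer entries. This allows approximate matrix identities to be turned into exact ones.

### A. Related literature

Blind centrality estimation has been extended to filters that are not low-pass [2] and to colored or low-rank excitations [3], [4]. These works also give approximate estimates. The sharpest tools for comparing two entries of a sample eigenvector are the bounds for linear functionals of principal components [5]–[8], several of which are minimax optimal over continuous families of covariances. Their errors decay as $m^{-1/2}$, so the factor $(u_i-u_j)^{-2}$ remains.

Topology inference from stationary signals searches for a sparse matrix that nearly commutes with the sample covariance [9]–[11]. Exact recovery then needs identifiability conditions, which can fail in our model. For example, the hexagons $1,2,3,4,5,6$ and $1,4,3,6,5,2$ have the same squared adjacency matrix. That sparse covariances can be *approximated* from $O(\log n)$ samples is classical [12].

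Several of our tools come from other fields. Rescaling real data so that rounding preserves integer relations is the idea of Frank and Tardos [13], and a similar rescaling appears in compute-and-forward [14]. Appendix A draws on approximation by integer polynomials [15] and on auxiliary polynomials for analytic curves, as in Bombieri and Pila [16]. Abrams et al. [17] constructed non-symmetric integer matrices whose eigenvalue gaps have an exponent quadratic in the dimension. Our quadratic exponent concerns a different quantity and uses a different construction.

### B. Contributions and outline

1. For filters of order $T$, we replace (1) by a requirement in which $u$ and $\delta$ do not appear, and we strengthen its conclusion to exact recovery of $u$ (Theorem 1). The exponent $T^2$ in this requirement is optimal up to a constant factor (Theorem 4).
2. We remove the bound on the order. Exact recovery from $O(\log n)$ signals holds under every entire envelope on the filter coefficients (Theorem 2) and under no other envelope (Theorem 3).

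Sections II and III set up the problem. Section IV treats filters of bounded order, and Section V treats unrestricted order. Section VI gives the lower bounds, and Section VII discusses what remains open.

## II. Preliminaries

### A. General notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Entrywise rounding to a nearest integer is denoted by $\lfloor\cdot\rceil$.

We use *Dirichlet's theorem* in the following form. Given reals $\alpha_1,\dots,\alpha_D$ and positive integers $N_1,\dots,N_D$, there is an integer $1\le \nu\le\prod_kN_k$ such that each $\nu\alpha_k$ is within $1/N_k$ of an integer.

### B. Graphs and eigenvector centrality

Throughout, $G$ is a connected simple graph on $n\ge3$ nodes with degrees at most $\Delta$. Its adjacency matrix $A\in\{0,1\}^{n\times n}$ has a simple largest eigenvalue $\lambda_1\le \Delta$. The corresponding positive unit eigenvector $u$ is the *eigenvector centrality*. For $k\geq1$, the entries of $A^k$ are integers in $[0,\Delta^{k-1}]$.

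For a symmetric matrix $M$, let $P$ be the orthogonal projector onto its top eigenspace, and define the vector $\mathsf c(M)$ by

$$
\mathsf c(M)_i=\sqrt{P_{ii}/\operatorname{tr}P}.
$$

### C. Graph signals and graph filters

A graph filter is a matrix $\mathcal H(A)=\sum_k\gamma_kA^k$, and its *order* is the degree of $\mathcal H$. In Section V we also allow entire power series.

If $p$ is a nonconstant entire function with non-negative coefficients, then

$$
\mathsf c(p(A))=u. \tag{2}
$$

Indeed, $p(\lambda)\le p(|\lambda|)<p(\lambda_1)$ for every eigenvalue $\lambda\neq\pm\lambda_1$. If $-\lambda_1$ is an eigenvalue, it is simple and its unit eigenvector has entries $\pm u_i$.

## III. Problem Setting

### A. System model

As in [1], we observe $y^{(\ell)}=\mathcal H(A)w^{(\ell)}$ for $\ell=1,\dots,m$. The inputs $w^{(\ell)}$ are i.i.d. with zero mean and identity covariance. Neither $A$ nor $\mathcal H$ is known. The signals have covariance $C=\mathcal H(A)^2$.

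**Assumption 1.** The filter is nonconstant and its coefficients $\gamma_k$ are non-negative.

**Assumption 2.** $\mathbb E\,y_i^4\le\sigma^4$ for every node $i$.

Assumption 2 is weaker than the condition $\|y\|_2\le r$ of [1], which implies it with $\sigma^4=r^2\|C\|_2$. We measure signal strength by the largest covariance between two distinct nodes,

$$
\rho=\max_{i\ne j}C_{ij}\in(0,\sigma^2].
$$

Only the largest one matters, and $\rho$ is positive even when $\delta=0$.

### B. Exact centrality ranking

**Problem 1.** From the signals, compute $u$ exactly, and hence every strict comparison and every tie between nodes.

All our estimators start from the median-of-means covariance estimate $\widehat C$ (see [18]). Split the signals into $b=\lceil8\log(n^2/\eta)\rceil$ blocks of size $\lfloor m/b\rfloor$, and let $\widehat C_{ij}$ be the median of the block averages of $y_iy_j$. Put $\varepsilon=2\sigma^2/\sqrt{\lfloor m/b\rfloor}$.

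**Lemma 1 (Entrywise accuracy).** *If $0<\varepsilon_0\le\sigma^2$ and $m\ge85\,\sigma^4\varepsilon_0^{-2}\log(n/\eta)$, then $\varepsilon\le\varepsilon_0$, and $\|\widehat C-C\|_{\max}\le\varepsilon$ with probability at least $1-\eta$.*

*Proof.* The first claim follows from $b\le17\log(n/\eta)$. Since $\operatorname{Var}(y_iy_j)\le\sigma^4$, a block average errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}\le\eta/n^2$. A union bound finishes the proof. ∎

## IV. Warm-up: Filters of Bounded Order

Algorithm 1 looks for a scale at which the covariance is almost an integer matrix. It does not need to know $\Delta$, $T$ or $\rho$.

> **Algorithm 1: Blind ranking by rounding**
>
> **Input:** the signals, $\sigma$ and $\eta$.
> 1. Compute $\widehat C$, $\hat\rho=\max_{i\ne j}\widehat C_{ij}$ and $Z=\hat\rho/(2\varepsilon)$. If $Z<2$, report failure.
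> 2. Set $X=(\widehat C-\widehat C_{11}I)/\hat\rho$.
> 3. Choose an integer $t\in[\sqrt Z,Z]$ minimizing $\Phi(t)=\|tX-\lfloor tX\rceil\|_{\max}+t/Z$.
> 4. Set $M=\lfloor tX\rceil$.
>
> **Output:** $\hat u=\mathsf c(M)$ and the ranking it induces.

### A. Non-asymptotic performance

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the filter has order at most $T$. If*

$$
m\ \ge\ (2\Delta)^{9(T+1)^2}\,\frac{\sigma^4}{\rho^2}\,\log\frac n\eta, \tag{3}
$$

*then Algorithm 1 returns $\hat u=u$ with probability at least $1-\eta$.*

*Proof.* Put $D=2T$ and $\Gamma=(2\Delta)^{2T^2+3T+3}$. Since $\Delta\ge2$, we have $85\Gamma^4\le(2\Delta)^{9(T+1)^2}$. By Lemma 1, we may therefore assume that $\|\widehat C-C\|_{\max}\le\varepsilon\le\rho/\Gamma^2$. Then $\rho/2\le\hat\rho\le2\rho$ and $\sqrt Z\ge\Gamma/2$.

Write $C=\sum_{k=0}^Dc_kA^k$ with $c_k\ge0$, and let

$$
Y=\frac{C-C_{11}I}{\hat\rho}=\sum_{k=1}^D\beta_kB_k,\qquad \beta_k=\frac{c_k}{\hat\rho},\qquad B_k=A^k-(A^k)_{11}I .
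$$

Each $B_k$ is an integer matrix with $\|B_k\|_{\max}\le\Delta^{k-1}$, and $\|X-Y\|_{\max}\le1/Z$.

*A good scale exists.* Let $t_0=\lceil\sqrt Z\rceil$. Apply Dirichlet's theorem to the numbers $t_0\beta_k$ with $N_k=4(2\Delta)^k$. It gives an integer

$$
1\le \nu\le 4^D(2\Delta)^{D(D+1)/2}\le(2\Delta)^{2T^2+3T}\le\frac{\sqrt Z}{16\Delta}.
$$

For $t_*=\nu t_0$, the matrix $t_*Y$ is entrywise within $\sum_k\Delta^{k-1}/N_k<1/(4\Delta)$ of an integer matrix. Also $\sqrt Z\le t_*\le Z/(8\Delta)$. Hence $\Phi(t_*)<1/(4\Delta)+2t_*/Z\le1/(2\Delta)$, and the minimizer $t$ satisfies

$$
\|M-tY\|_{\max}\le\Phi(t)<\frac1{2\Delta}. \tag{4}
$$

*The rounded matrix commutes with $A$.* Put $E=M-tY$. As $Y$ commutes with $A$, we have $MA-AM=EA-AE$. The left side is an integer matrix. By (4), the entries of the right side are smaller than $1$ in absolute value. Thus $MA=AM$. Since $\lambda_1$ is simple, $u$ is an eigenvector of $M$.

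*The top eigenspace of $M$ determines $u$.* Choose $k\ge1$ maximizing $c_k$. Then $\rho\le c_k\Delta^D$, so $\beta_k\ge1/(2\Delta^D)$ and $t\beta_k\ge1$. By (4) and integrality,

$$
M_{ij}\ge(A^k)_{ij}\ge0\qquad(i\ne j).
$$

Consider the graph formed by the nonzero off-diagonal entries of $M$. If $k$ is odd, it contains $G$. If $k$ is even, it joins all distinct nodes having a common neighbor in $G$. So either it is connected, or $G$ is bipartite and its two components are the sides $S,S'$ of $G$.

In the connected case, the Perron–Frobenius theorem shows that the positive eigenvector $u$ spans the top eigenspace of $M$. In the other case, the same argument on each block shows that the restrictions $u_S,u_{S'}$ span it. These have equal norms, because $\lambda_1\|u_S\|_2^2=u_S^\top Au_{S'}=\lambda_1\|u_{S'}\|_2^2$. In both cases $\mathsf c(M)=u$. ∎

On the event used in the proof, $Z\le\sqrt m$, so step 3 takes $O(n^2\sqrt m)$ operations. The numbers $\hat u_i^2$ lie in the field generated by the top eigenvalue of the integer matrix $M$. They can therefore be compared exactly in polynomial time [19].

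For fixed $T$ and $\sigma^2/\rho$, requirement (3) is polynomial in $n$ on every connected graph, and logarithmic when the degrees are bounded.

### B. Comparison with the spectral ranking

For well-separated nodes, (1) may be smaller than (3). One estimator achieves both.

Let $S$ be the sample covariance, with unit leading eigenvector $\hat v$ and eigengap $\hat\delta$. Let $\xi$ be a known bound such that $\|S-C\|_2\le\xi$ with probability at least $1-\eta$, and put $\tau=2^{3/2}\xi/\hat\delta$. Output $\hat u$ if Algorithm 1 returns a vector with $\|\hat u-|\hat v|\|_2\le\tau$. Otherwise output the entrywise absolute value $|\hat v|$.

**Corollary 1.** *With probability at least $1-2\eta$, this estimator orders every pair with $|u_i-u_j|>16\xi/\delta$ correctly, and it equals $u$ if (3) holds.*

*Proof.* The Davis–Kahan bound [20, Corollary 1], applied with the eigengap of $S$, gives $\min_\pm\|\hat v\pm u\|_2\le\tau$. Hence $\||\hat v|-u\|_2\le\tau$, so an exact $\hat u$ is accepted. In all cases the output is within $2\tau$ of $u$, so each pairwise difference errs by at most $8\xi/\hat\delta$. If some pair has $|u_i-u_j|>16\xi/\delta$, then $\hat\delta\ge\delta-2\xi\ge\delta/2$, and the claim follows. ∎

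With $\xi=C_*\sqrt{\log(1/\eta)/m}$, this recovers (1) up to absolute constants and without its second term.

## V. Ranking without a Bound on the Order

Theorem 1 does not cover filters such as $e^{\beta A}$, and its bound deteriorates along their truncations. We now replace the bound on the order by an *envelope* $\bar\gamma=(\bar\gamma_k)_{k\ge0}$ of non-negative numbers, normalized so that $\bar\gamma_0\ge1$. We call the envelope *entire* if $\bar\gamma_k^{1/k}\to0$.

For $\rho_0>0$, let $\mathcal M(\bar\gamma,\Delta,\rho_0)$ be the set of pairs $(G,\mathcal H)$ with degrees at most $\Delta$, coefficients $0\le\gamma_k\le\bar\gamma_k$, and $\rho\ge\rho_0$. For an entire envelope, the filters under it form a compact set for locally uniform convergence. The *minimum-distance estimator* picks a member of $\mathcal M$ on $n$ nodes minimizing $\|\mathcal H(A)^2-\widehat C\|_{\max}$ and returns its centrality.

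### A. Exact recovery under an entire envelope

**Theorem 2.** *Let $\bar\gamma$ be entire. For all $\Delta$ and $\rho_0$ there is a constant $\kappa=\kappa(\bar\gamma,\Delta,\rho_0)$ with the following property. For every $n$ and every member of $\mathcal M(\bar\gamma,\Delta,\rho_0)$ satisfying Assumption 2, the minimum-distance estimator returns $u$ with probability at least $1-\eta$ whenever*

$$
m\ge\kappa\,\sigma^4\log(n/\eta).
$$

*Proof.* Let $\square=[-\Delta,\Delta]^2$. The main ingredient is the following lemma, proved in Appendix A.

**Lemma 2 (Auxiliary polynomials).** *Let $p,q$ be nonconstant entire functions with real coefficients, let $f(x,y)=p(x)-q(y)$, and let $\theta>0$. There are $F_1,\dots,F_s\in\mathbb Z[x,y]$ and $h_1,\dots,h_s\in\mathbb R[x,y]$ such that*

1. *$f$ vanishes at every common zero of $F_1,\dots,F_s$;*
2. *$\|F_l-fh_l\|_{C^4(\square)}\le\theta$ for each $l$.*

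Let $A,A'$ be $n\times n$ adjacency matrices with degrees at most $\Delta$ and spectral projectors $P_\lambda,P'_\mu$. For a function $\phi$ on $\square$ and a matrix $X$, define the double operator integral [21]

$$
\phi\{X\}=\sum_{\lambda,\mu}\phi(\lambda,\mu)\,P_\lambda XP'_\mu .
$$

The monomial $x^ay^b$ gives $A^aXA'^b$, and $(\phi\psi)\{X\}=\phi\{\psi\{X\}\}$.

Expand $\phi$ in products of Chebyshev polynomials of $x/\Delta$ and $y/\Delta$. Integration by parts bounds the coefficient of index $(a,b)$ by $O(\|\phi\|_{C^4}(1+a)^{-2}(1+b)^{-2})$. These polynomials have norm at most $1$ at $A$ and $A'$. Therefore

$$
\|\phi\{X\}\|_2\le K_\Delta\|\phi\|_{C^4(\square)}\|X\|_2, \tag{5}
$$

where $K_\Delta$ depends only on $\Delta$.

**Lemma 3 (Rigidity).** *For $p,q$ as in Lemma 2, there is $\epsilon=\epsilon(p,q,\Delta)>0$, independent of $n$, such that*

$$
\|p(A)-q(A')\|_{\max}<\epsilon\quad\Longrightarrow\quad p(A)=q(A').
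$$

To prove this, take $\theta=1/(2K_\Delta)$ in Lemma 2 and write

$$
F_l\{I\}=h_l\{p(A)-q(A')\}+(F_l-fh_l)\{I\}.
$$

By (5), the entries of the last term are at most $1/2$ in absolute value. Since $\|A^aXA'^b\|_{\max}\le\Delta^{a+b}\|X\|_{\max}$, those of the first term are smaller than $1/2$ once $\epsilon$ is small in terms of $h_l$ and $\Delta$. The integer matrix $F_l\{I\}$ is therefore zero.

Multiplying by $P_\lambda$ on the left and $P'_\mu$ on the right gives $F_l(\lambda,\mu)P_\lambda P'_\mu=0$ for every $l$. So $f(\lambda,\mu)=0$ whenever $P_\lambda P'_\mu\ne0$. Hence $p(A)-q(A')=f\{I\}=0$, which proves Lemma 3.

We now claim that there is $\varepsilon_0\in(0,\rho_0]$, independent of $n$, such that two members of $\mathcal M$ whose covariances differ entrywise by at most $2\varepsilon_0$ have the same centrality.

Suppose not. Then there are members $(G_j,\mathcal H_j)$ and $(G'_j,\mathcal H'_j)$ with different centralities and

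$$
\|\mathcal H_j(A_j)^2-\mathcal H'_j(A'_j)^2\|_{\max}\to0 .
$$

Along a subsequence, $\mathcal H_j^2\to p$ and $\mathcal H_j'^2\to q$ locally uniformly, where $p,q$ are entire with non-negative coefficients. They are nonconstant, because every member of $\mathcal M$ satisfies $\rho_0\le\mathcal H(\Delta)^2-\mathcal H(0)^2$. Uniform convergence on $[-\Delta,\Delta]$ gives $\|p(A_j)-q(A'_j)\|_{\max}\to0$. By Lemma 3, $p(A_j)=q(A'_j)$ for large $j$. By (2), the centralities then agree, a contradiction.

If $\|\widehat C-C\|_{\max}\le\varepsilon_0$, the covariance of the minimizer is within $2\varepsilon_0$ of $C$. Lemma 1 now gives the theorem with $\kappa=85/\varepsilon_0^2$. ∎

### B. A polynomial-time estimator

The minimum-distance estimator searches over graphs. When the linear term of the filter is visible in the covariance, linear programming suffices.

**Proposition 1.** *Restrict Theorem 2 to filters with $2\gamma_0\gamma_1\ge\rho_0$. Then its guarantee, with another constant $\kappa$, is attained in time polynomial in $n$ and $m$ for fixed $\bar\gamma,\Delta,\rho_0$.*

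*Proof.* The estimator has two parameters, an integer $r$ and a tolerance $\varepsilon_1<\rho_0/4$. By Lemma 1, we may assume $\|\widehat C-C\|_{\max}\le\varepsilon_1$.

Let $\widehat G$ join distinct nodes $i,j$ when $\widehat C_{ij}>\rho_0/2$. Edges of $G$ have $C_{ij}\ge2\gamma_0\gamma_1$, so $\widehat G$ contains $G$. The row sums of $C$ are at most $(\sum_k\bar\gamma_k\Delta^k)^2$, so the degrees of $\widehat G$ are bounded by a constant $\Delta'$.

Let $V_i$ be the ball of radius $r$ around $i$ in $\widehat G$, and let $\mathcal E_i$ be the set of edges of $\widehat G$ meeting $V_i$. Call the $n\times n$ adjacency matrix $X$ of a subset of $\mathcal E_i$ *admissible at $i$* if

$$
|(\widehat CX-X\widehat C)_{ab}|\le2\Delta\varepsilon_1\qquad\text{for all }a,b\in V_i .
$$

There are boundedly many subsets to test at each node. Consider the polytope of symmetric matrices supported on the edges of $\widehat G$ whose restriction to each $\mathcal E_i$ is a convex combination of matrices admissible at $i$. It contains $A$, since $A$ commutes with $C$. Maximize each entry over this polytope and average the maximizers. This gives a non-negative rational matrix $M$ whose support contains $G$. Output its Perron vector.

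To analyze this, fix a filter $\mathcal H_0$ in the class. Apply Lemma 2 with $p=q=\mathcal H_0^2$ and $\theta=1/(2K_\Delta\Delta')$, and take $A'=A$. Suppose that $r>\deg F_l+\deg h_l$ for all $l$. For $X$ admissible at $i$,

$$
F_l\{X\}=h_l\{p(A)X-Xp(A)\}+(F_l-fh_l)\{X\}.
$$

The last term has entries at most $1/2$ in absolute value. Row $i$ of the left side is supported within distance $\deg F_l+1$ of $i$. At those positions, the first term on the right is a bounded combination of entries of $p(A)X-Xp(A)$ indexed by $V_i$. Each of these has absolute value at most

$$
2\Delta\varepsilon_1+2\Delta'\Big(\varepsilon_1+\max_{[-\Delta,\Delta]}|p-\mathcal H^2|\Big).
$$

So if $\varepsilon_1$ is small and $\mathcal H$ lies in a small neighborhood of $\mathcal H_0$, row $i$ of the integer matrix $F_l\{X\}$ vanishes.

Row $i$ of $F_l\{M\}$ depends only on the restriction of $M$ to $\mathcal E_i$, so it vanishes by linearity. Thus $F_l\{M\}=0$ for all $l$, and $P_\lambda MP_\mu=0$ unless $p(\lambda)=p(\mu)$. Since $p'(0)>0$, every eigenvalue $\lambda\ne\lambda_1$ has $p(\lambda)<p(\lambda_1)$. Hence $u$ is an eigenvector of $M$, and being positive it is the Perron vector.

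Finitely many such neighborhoods cover the class. Take the largest of the corresponding $r$ and the smallest $\varepsilon_1$. ∎

## VI. Lower Bounds

In this section the inputs are standard Gaussian, $0<\eta<1/4$, and $\frac14I\preceq C\preceq\frac94I$. Assumption 2 then holds with $\sigma=2$. For two such covariances, the Kullback–Leibler divergence is at most its symmetrization, so

$$
\mathrm{KL}\le\tfrac12\operatorname{tr}\big[(C-C')C'^{-1}(C-C')C^{-1}\big]\le8\|C-C'\|_F^2. \tag{6}
$$

Let $e=e_1-e_2$ be the difference of the first two coordinate vectors. We say that a rule *resolves* $(G,\mathcal H)$ if it orders nodes $1,2$ correctly with probability at least $1-\eta$, both on $G$ and on $G$ with these two labels exchanged.

**Lemma 4 (Exchanging two labels).** *If $u_1\ne u_2$ and $\|Ce-e\|_2\le\zeta$, then resolving $(G,\mathcal H)$ requires $m\ge(64\zeta^2)^{-1}\log\frac1{4\eta}$.*

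*Proof.* The exchange is the matrix $\Pi=I-ee^\top$. With $E=C-I$, we have $C-\Pi C\Pi=ee^\top E+\Pi Eee^\top$, whose Frobenius norm is at most $2\sqrt2\zeta$. By (6), $\mathrm{KL}\le64\zeta^2$. The two error probabilities sum to at least $\frac12e^{-m\mathrm{KL}}$ [22, Theorem 2.2]. ∎

### A. The envelope must be entire

**Theorem 3.** *If $\bar\gamma$ is not entire, there are $\Delta,\rho_0,c>0$ such that, for infinitely many $n$, resolving some $n$-node member of $\mathcal M(\bar\gamma,\Delta,\rho_0)$ requires $m\ge c\,2^n\log\frac1{4\eta}$.*

*Proof.* Choose $\Delta\ge4$ such that $\bar\gamma_T\ge(\Delta-1)^{-T}$ for infinitely many $T$. For such a $T$, let $G$ consist of the path $1,\dots,T+1$ and a clique on $\Delta$ nodes that meets it only in node $T+1$. Then $n=T+\Delta$ and $\lambda_1\ge\Delta-1\ge3$.

Subtracting the all-ones matrix of the clique from $A$ leaves a matrix with absolute row sums at most $2$. By interlacing, all eigenvalues other than $\lambda_1$ lie in $[-2,2]$.

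The eigenvector equation gives $u_{l+1}\ge2u_l$ along the path, so $0<u_2-u_1\le2^{1-T}$. It also shows that the clique carries at least $3/4$ of $\|u\|_2^2$. Adjacent entries of $u$ differ by a factor of at most $\Delta$, so every entry on the clique exceeds a positive constant depending only on $\Delta$.

The filter $\mathcal H(x)=1+\frac12(x/\lambda_1)^T$ lies under the envelope, and

$$
\|C-I-\tfrac54uu^\top\|_2\le\tfrac54(2/3)^T .
$$

Hence $\rho\ge\rho_0(\Delta)>0$ for large $T$, and $\|Ce-e\|_2=O((2/3)^T)$. Lemma 4 applies. ∎

On these same graphs, (1) is exponential in $n$ even for a fixed filter such as $1+x$ or $e^x$. Theorems 1 and 2 need only $O(\log n)$ signals for those filters.

### B. The factors in Theorem 1

**Theorem 4.** *For every $T\ge6$ and $\Delta\ge\Delta_0(T)$, there are a connected graph on at most $\Delta$ nodes and a filter of order at most $T$, satisfying Assumption 1 and with $u_1\neq u_2$, such that resolving them requires*

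$$
m\ \ge\ \Delta^{T^2/24-4}\,\frac{\sigma^4}{\rho^2}\,\log\frac1{4\eta}.
$$

The proof is in Appendix B. Together with Theorem 1, it shows that the best possible first factor in (3) is $\Delta^{\Theta(T^2)}$ for $T\ge10$ and large $\Delta$. The other factors of (3) are needed already for $T=1$ and $\Delta=2$.

**Proposition 2.** *Let $n\ge10$, $\eta\le1/8$ and $\mathcal H(x)=1+\gamma x$ with $0<\gamma\le1/4$. Recovering the ranking of every labeled path with probability $1-\eta$ requires $m\ge c\,\sigma^4\rho^{-2}\log(n/\eta)$, for an absolute constant $c>0$.*

*Proof.* Here $\rho=2\gamma$. On the path $1,\dots,n$ we have $u_i\propto\sin(\pi i/(n+1))$. Exchanging labels $l$ and $l+1$, for $1\le l<\lfloor n/2\rfloor$, gives at least $\max\{4,\sqrt n\}$ paths with distinct rankings. Any two satisfy $\|C-C'\|_F\le3\gamma\|A-A'\|_F\le12\gamma$. By (6), Fano's inequality gives $m\gamma^2\gtrsim\log n$, and the two-point bound of Lemma 4 gives $m\gamma^2\gtrsim\log(1/\eta)$. ∎

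## VII. Discussion

For unweighted graphs, the closeness of two centralities is an obstacle only when the filter class is rich enough to hide it. Bounded order limits this obstacle to a factor $\Delta^{\Theta(T^2)}$. Among coefficient envelopes, exactly the entire ones permit exact ranking of all bounded-degree graphs from logarithmically many signals.

These results are theoretical, and we report no experiments. The constant in (3) is far too large for practice, and the constants in Section V come from compactness and are not explicit. Our two lower bounds for (3) use different graphs, so they do not show that the *product* $\Delta^{cT^2}\log n$ is necessary. Whether a smaller exponent suffices when $n\gg\Delta^T$ is open. So is an efficient estimator for Theorem 2 without the condition on $\gamma_0\gamma_1$.

## Appendix A: Proof of Lemma 2

Let $K=\{f=0\}\cap\square$, and let $\mathcal F$ be the set of integer polynomials with $|F|<1$ on $K$. Let $V\subseteq\mathbb C^2$ be their common zero set. By Hilbert's basis theorem, $V$ is the zero set of finitely many $F_1,\dots,F_s\in\mathcal F$.

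*Step 1: $V\ne\mathbb C^2$.* Near a zero of $f$, there are local holomorphic coordinates $\tilde x(x)$ and $\tilde y(y)$ in which $f=\tilde x^a-\tilde y^b$. The zeros of this function are covered by the curves $t\mapsto(t^b,\omega t^a)$ with $\omega^b=1$. By compactness and rescaling, $K$ is covered by the images of $\{|t|\le1/2\}$ under finitely many bounded holomorphic maps $g_j$ from the unit disc to $\mathbb C^2$.

Consider the $2^{L^3}$ polynomials $F$ of degree less than $L$ in each variable with coefficients in $\{0,\dots,2^L-1\}$. By Cauchy's estimate, all Taylor coefficients of $F\circ g_j$ are bounded by $e^{O(L)}$. So, for some $N=O(L)$, the terms of order above $N$ contribute at most $1/8$ on $|t|\le1/2$.

Record the coefficients of order at most $N$, for all $j$, in cells of diameter $1/8$. There are $e^{O(L^2)}$ possible records. For large $L$, two distinct polynomials share a record. Their difference is at most $1/2$ in absolute value on $K$, so it is a nonzero member of $\mathcal F$.

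*Step 2: an integer polynomial $F$ with $|F|<1$ on $K\cap V$ vanishes on $V$.* For large $k$, the polynomial $F_0=\sum_lF_l^{2k}$ takes values in $[0,1)$ on $K$, and its zeros in $K$ are exactly $K\cap V$. We have $|F|<1$ on a neighborhood of $K\cap V$, and $F_0$ is bounded away from zero on the rest of $K$. Hence $F(1-F_0)^N\in\mathcal F$ for large $N$. This polynomial vanishes on $V$, where it equals $F$.

*Step 3: $f$ vanishes on $V$.* We first show that $K\cap V$ is Zariski dense in $V$. If not, some polynomial $\phi$ vanishes on $K\cap V$ but not on $V$. Since $K$ is real, we may take $\phi$ to have real coefficients. Modulo real polynomials vanishing on $V$, write $\phi$ as a combination of monomials that are independent on $V$, scaled so that one coefficient is $1$.

By Dirichlet's theorem, some positive integer multiple of $\phi$ has all its coefficients arbitrarily close to integers. Rounding them gives an integer polynomial that is smaller than $1$ in absolute value on $K\cap V$. One of its coefficients is nonzero, so it does not vanish on $V$. This contradicts Step 2.

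By Step 1, each irreducible component of $V$ is a point or a curve. By density, a point component lies in $K$, and a curve component contains infinitely many points of the compact set $K$. The normalization of such a curve is a connected Riemann surface. Since $f$ is entire, its pullback is holomorphic on the whole surface, and its zeros accumulate. So $f$ vanishes on the curve. This proves property 1, which is preserved if each $F_l$ is replaced by a power of itself.

*Step 4: approximation.* Let $F$ be one of the $F_l$. For large $\Lambda$, the smooth function $\phi=F/(1+\Lambda f^2)$ satisfies $\max_\square|\phi|<1$. Hence $\|\phi^k\|_{C^4(\square)}\le\theta/2$ for large $k$. Moreover,

$$
F^k-\phi^k=\phi^k\big((1+\Lambda f^2)^k-1\big)=f\tilde h
$$

with $\tilde h$ smooth. Choose a real polynomial $h$ with $\|f(\tilde h-h)\|_{C^4(\square)}\le\theta/2$. Then $F^k$ and $h$ have property 2. ∎

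## Appendix B: Proof of Theorem 4

We build two nodes with unequal but extremely close centralities, and then a filter that hides the difference between their neighborhoods. Symbols introduced here are local to this appendix, and implied constants depend only on $T$.

Put $d=\lfloor T/2\rfloor-1\ge2$ and $R=(d+1)(d+2)/2\ge6$. Fix a prime $p>d$ with $p\equiv1\pmod4$. Let $k$ be a large integer such that $p$ divides $K=k^2+1$. Let $L$ be the largest integer not divisible by $p$ with $2^dRL<k$. Choose an even integer $s\in[(d+1)K,(d+1)K+4p]$ that is divisible by $p$ but not by $p^2$.

*Step 1: the graph.* Let $z=(0,1,k)^\top$. On the set of *types* $v\in\{0,1,2\}^d$, define

$$
Q=KI+\sum_{t=1}^dZ_t,\qquad Z_t=I\otimes\cdots\otimes zz^\top\otimes\cdots\otimes I,
$$

with $zz^\top$ in position $t$. The matrices $Z_t/K$ are commuting projectors, so the eigenvalues of $Q$ lie in $\{K,2K,\dots,(d+1)K\}$. Its entries are integers in $[0,s]$.

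Replace each type by a *class* of $s$ nodes. Using circulant blocks, build a symmetric $0/1$ matrix with unit diagonal whose $(v,v')$ block has all row sums equal to $Q_{vv'}$. The diagonal blocks exist because $s$ is even. Let $F$ be the direct sum of $2L$ copies of this matrix. It is indexed by a set $W$ of $N=2Ls3^d\asymp k^3$ nodes, and it acts on class-constant vectors as $2L$ copies of $Q$.

Let $a$ be a nonzero integer vector, chosen below, with $|a_v|\le L$ and supported on the $R$ nondecreasing words $v$. Take a class-constant vector $b\in\{\pm1\}^W$ whose signs on the $2L$ classes of type $v$ sum to $2a_v$. Define a graph on $\{1,2\}\cup W$ by

$$
A=\begin{pmatrix}0&0&\frac12(\mathbf 1+b)^\top\\0&0&\frac12(\mathbf 1-b)^\top\\ \frac12(\mathbf 1+b)&\frac12(\mathbf 1-b)&\mathbf 1\mathbf 1^\top-F\end{pmatrix}.
$$

It is connected, since different copies are completely joined and $b$ takes both signs. It has $n=N+2$ nodes.

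Let $f_v(x)=((xI+Q)^{-1}\mathbf 1)_v$, and let $\mathbf f(x)\in\mathbb R^W$ equal $f_v(x)$ on the classes of type $v$. Then $(xI+F)\mathbf f(x)=\mathbf 1$. Put

$$
g(x)=\mathbf 1^\top\mathbf f(x),\qquad \omega(x)=\tfrac12b^\top\mathbf f(x)=s\sum_va_vf_v(x).
$$

We will use the roots of the following equation, which does not involve $a$:

$$
2x=(2x+1)\,g(x). \tag{7}
$$

*Step 2: $\omega$ does not vanish at any root of (7).* We first show that $\omega\not\equiv0$. Otherwise, expanding at infinity gives $a^\top Q^l\mathbf 1=0$ for all $l\ge0$. The matrix $\prod_t(I+yZ_t)$ is a function of $Q$, so $a^\top\prod_t(I+yZ_t)\mathbf 1=0$ for all $y$. After rescaling $y$ by $1+k$, this says that $P(y,ky)\equiv0$, where

$$
P(X,Y)=\sum_va_v(1+X)^{n_1(v)}(1+Y)^{n_2(v)}
$$

and $n_j(v)$ counts the letters $j$ in $v$. Distinct nondecreasing words have distinct counts, so $P\ne0$. Its coefficients are integers of absolute value at most $2^dRL<k$. Each homogeneous part of $P$ vanishes at $(1,k)$. This is impossible, since a positive integer root of a nonzero integer polynomial divides its lowest nonzero coefficient.

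Now let $\pi(x)=\prod_{l=1}^{d+1}(x+lK)$. Since $\pi(-Q)=0$, the matrix $\pi(x)(xI+Q)^{-1}$ is an integer polynomial in $x$ and $Q$, of degree $d$ in $x$. Modulo $p$, it equals $\sum_{l=0}^dx^{d-l}(-Q)^l$. Put $h=\pi\sum_vf_v$. As $Z_t^2\equiv0\pmod p$, we have $Q^d\equiv d!\,Z_1\cdots Z_d$, and so

$$
h(0)\equiv(-1)^dd!\,(1+k)^{2d}\equiv(-1)^dd!\,(2k)^d\not\equiv0\pmod p.
$$

Every root of (7) is a root of the monic polynomial $x\pi(x)-Ls(2x+1)h(x)$, which has degree $d+2$. This polynomial is irreducible over $\mathbb Q$ by Eisenstein's criterion at $p$. Hence its roots are not roots of $\pi\omega$, a nonzero integer polynomial of degree at most $d$.

*Step 3: $u_1\ne u_2$.* Let $U$ be the span of $e_1$, $e_2$ and all $F^l\mathbf 1$, $F^lb$, extended by zero outside $W$. It is $A$-invariant and has dimension at most $2d+4$. It contains the all-ones vector, and therefore contains $u$.

Suppose $u_1=u_2$. The eigenvector equation on $W$ reads $(\lambda_1I+F)u_W=(u_1+\mathbf 1^\top u_W)\mathbf 1$. Rescale $u$ so that $u_W=\mathbf f(\lambda_1)$. Then $u_1=1-g(\lambda_1)$. The equations at nodes $1$ and $2$ give $\omega(\lambda_1)=0$ and $2\lambda_1u_1=g(\lambda_1)$. So $\lambda_1$ solves (7), contradicting Step 2.

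*Step 4: choice of $a$.* For $x>-K$ we have $g(x)\ge N/(x+(d+1)K)$, and $g(x)\to0$ as $x\to\infty$. Thus $(2x+1)g(x)-2x$ is negative at $-1$, positive at $-1/2$ and at $0$, and negative for large $x$. So (7) has roots $\xi_1>0$ and $\xi_2\in(-1,-1/2)$. Since $g(\xi_1)<1$, we get $\xi_1>N-(d+1)K$. Both roots satisfy $g(\xi_l)\ge1/2$, and hence $\|\mathbf f(\xi_l)\|_2\ge1/(2\sqrt N)$.

We have $s|f_v(\xi_l)|=O(1)$. So the linear map $a\mapsto(\omega(\xi_1),\omega(\xi_2))$ sends the $(L+1)^R$ vectors with entries in $\{0,\dots,L\}$ into a square of side $O(L)$. By the pigeonhole principle, some difference $a\neq0$ of two of them satisfies

$$
|\omega(\xi_1)|+|\omega(\xi_2)|=O(k^{1-R/2}).
$$

Fix this $a$. For $l=1,2$, let $\alpha_l=1/(2\xi_l+1)$ and $x_l=(\alpha_l,\alpha_l,\mathbf f(\xi_l))\in U$. By (7), $\alpha_l+g(\xi_l)=1$ and $g(\xi_l)=2\xi_l\alpha_l$. These identities give

$$
Ax_l=\xi_lx_l+\omega(\xi_l)\,e .
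$$

Both $x_l$ are orthogonal to $e$, so the symmetry of $A$ gives $x_1\perp x_2$. Therefore

$$
\widetilde A=A-\sum_{l=1}^2\frac{\omega(\xi_l)}{\|x_l\|_2^2}\,(ex_l^\top+x_le^\top)
$$

preserves $U$ and satisfies $\widetilde Ax_l=\xi_lx_l$. Moreover, $\|\widetilde A-A\|_2=O(k^{(5-R)/2})$, which is at most $1$ for large $k$.

*Step 5: the filter.* For $w\in U$ with $\mathbf 1^\top w_W=0$, we have $w^\top Aw\le\sqrt N\|w\|_2^2$. If also $w_1=w_2=0$, then $w^\top Aw\le-K\|w\|_2^2$. By the Courant–Fischer theorem, the second largest eigenvalue of $\widetilde A|_U$ is at most $\sqrt N+1$, and the fourth largest is at most $1-K$.

The subspace $U_0=U\cap\{x_1,x_2\}^\perp$ is $\widetilde A$-invariant, contains $e$, and has dimension $q\le2d+2\le T$. Passing to $U_0$ removes the eigenvalues $\xi_1>\sqrt N+1$ and $\xi_2>1-K$. So the eigenvalues $\theta_1\ge\dots\ge\theta_q$ of $\widetilde A|_{U_0}$ satisfy $\theta_1\le\sqrt N+1$ and $\theta_l\le1-K$ for $l\ge2$. Define

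$$
\mathcal H(x)=1+\frac12\prod_{l=1}^q\frac{x-\theta_l}{2n}.
$$

All $\theta_l$ lie in $[-n,n]$, so $\mathcal H$ takes values in $[1/2,3/2]$ on that interval. In particular, $\gamma_0>0$ and $\frac14I\preceq C\preceq\frac94I$.

Write $\prod_{l\ge2}(x-\theta_l)=\sum_j\kappa_jx^j$. The $\kappa_j$ are non-negative, and for $j\ge1$,

$$
\kappa_j\le\kappa_{j-1}\sum_{l\ge2}|\theta_l|^{-1}\le\kappa_{j-1}\,\frac{T}{K-1}.
$$

For $j\ge1$, the coefficient $\gamma_j$ is a positive multiple of $\kappa_{j-1}-\theta_1\kappa_j$. It is non-negative for large $k$, because $\sqrt N\asymp k^{3/2}$ and $K\asymp k^2$. Thus Assumption 1 holds.

*Step 6: conclusion.* By construction, $\mathcal H(\widetilde A)e=e$. Telescoping the product gives $\|\mathcal H(A)-\mathcal H(\widetilde A)\|_2\le\|A-\widetilde A\|_2$. Hence $\|Ce-e\|_2=O(k^{(5-R)/2})$, and Lemma 4 requires

$$
m=\Omega(k^{R-5})\log\tfrac1{4\eta}.
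$$

Each node of $W$ has $O(k^2)=o(N)$ non-neighbors in $W$. So any two nodes of $W$ are joined by at least $(N/2)^{2q-1}$ walks of length $2q$. Since $C\ge A^{2q}/(4(2n)^{2q})$ entrywise, we get $\rho=\Omega(1/n)$ and $\sigma^4/\rho^2=O(k^6)$.

Finally, take the largest admissible $k$ with $n\le\Delta$, so that $k\asymp\Delta^{1/3}$. The requirement becomes

$$
m=\Omega\big(\Delta^{(R-11)/3}\big)\,\frac{\sigma^4}{\rho^2}\log\frac1{4\eta}.
$$

As $R\ge(T^2-1)/8$, the exponent is strictly larger than $T^2/24-4$. The implied constant is absorbed for $\Delta\ge\Delta_0(T)$. ∎

## References

[1] T. M. Roddenberry and S. Segarra, "Blind inference of eigenvector centrality rankings," arXiv:2008.11330, 2020.

[2] T. M. Roddenberry and S. Segarra, "Blind estimation of eigenvector centrality from graph signals: Beyond low-pass filtering," arXiv:2005.00659, 2020.

[3] Y. He and H.-T. Wai, "Estimating centrality blindly from low-pass filtered graph signals," arXiv:1910.13137, 2019.

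[4] Y. He and H.-T. Wai, "Detecting central nodes from low-rank excited graph signals via structured factor analysis," arXiv:2109.13573, 2021.

[5] V. Koltchinskii and K. Lounici, "Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance," arXiv:1408.4643, 2014.

[6] V. Koltchinskii, M. Löffler, and R. Nickl, "Efficient estimation of linear functionals of principal components," arXiv:1708.07642, 2017.

[7] G. Li, C. Cai, H. V. Poor, and Y. Chen, "Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps," arXiv:2104.03298, 2021.

[8] J. Agterberg, "Statistical inference for linear functions of eigenvectors with small eigengaps," arXiv:2308.02480, 2023.

[9] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," arXiv:1608.03008, 2016.

[10] M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra, "Joint inference of multiple graphs from matrix polynomials," arXiv:2010.08120, 2020.

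[11] S. Liu, L. Zhu, and A. M.-C. So, "LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees," arXiv:2305.01379, 2023.

[12] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, 2008.

[13] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[14] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," arXiv:0908.2119, 2009.

[15] L. B. O. Ferguson, *Approximation by Polynomials with Integral Coefficients*. AMS, 1980.

[16] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, 1989.

[17] A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava, "On eigenvalue gaps of integer matrices," arXiv:2212.07032, 2022.

[18] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.

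[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.

[21] M. Sh. Birman and M. Solomyak, "Double operator integrals in a Hilbert space," *Integral Equations Operator Theory*, vol. 47, 2003.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
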